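# The degrees of freedom of a one-input tanh network with bounded input weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

A three layered tanh network with one input, one output, $p$ hidden units and no biases has $2p$ parameters. We determine how many of them maximum likelihood estimation actually uses when the units are redundant. We assume Gaussian noise, an input density bounded above and below on $[-1,1]$, and input weights in a fixed interval $[-B,B]$.

Let $n$ be the sample size, let $p\to\infty$ with $p\le n^{\vartheta}$, $\vartheta<1/2$, and let the true network have $o(\sqrt p)$ units. If $T$ is twice the log likelihood ratio, then $(T-p)/\sqrt{2p}$ converges in law to the maximum of a Gaussian process. For $B\le5$ this process is explicit and does not depend on the input density.

We obtain two more results for the true function zero and a compact parameter box, letting $n\to\infty$ before $p\to\infty$. The generalization error of maximum likelihood is $(p+\kappa\sqrt p+o(\sqrt p))/(2n)$ with $\kappa>0$, about half the regular value. The error of a posterior sample at inverse temperature $\gamma\log n$ changes from order $\sqrt p/n$ to $p/(2n)$ at $\gamma=1/2$.

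## 1 Introduction

In a regular model with $d$ parameters, twice the log likelihood ratio is asymptotically $\chi^2_d$, and the generalization error is $d/(2n)$ for both maximum likelihood and Bayesian estimation. Tests and information criteria rest on these facts. A neural network with redundant hidden units is *non-regular*, and for each method of estimation one has to find what replaces $d$.

For Bayesian estimation the answer is $2\lambda$, where $-\lambda$ is the maximum pole of the zeta function [18]. Aoyagi and Watanabe [2, 3] computed it for the network $\sum_{m=1}^p a_m\tanh(b_mx)$ and the true function zero:
$$\lambda=\frac{p+i_0^2+i_0}{4i_0+2},\qquad i_0=\lfloor\sqrt p\rfloor. \tag{1}$$
So Bayesian estimation uses about $\sqrt p$ of the $2p$ parameters.

Our subject is the same question for maximum likelihood. On a compact parameter set, the likelihood ratio converges to the supremum of a squared Gaussian field [6, 11, 13, 18]. Models with one unit are analyzed in [1]. The quantitative results point to more overfitting than in regular models. This holds for linear networks [7], and with unbounded weights the likelihood ratio can even diverge [8, 9]. For a nonlinear network with bounded weights, the size of the supremum as a function of $p$ has, to our knowledge, not been determined. Recent work estimates such degrees of freedom by simulation [20].

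The obstacles are that

- the Gaussian field lives on a singular set whose dimension grows with $p$,
- an entropy bound which counts parameters gives an error as large as the main term,
- the functions $\tanh(b_mx)$ are very nearly linearly dependent.

In this paper, we obtain the first two terms of the degrees of freedom and the limit law. To leading order, a necessary unit counts two and a redundant unit counts one. The reason is that the space spanned by the hidden units depends essentially on only a few power sums of the (transformed) input weights. We prove this for spaces of rational functions, and transfer it to tanh by an Euler product of dilation operators.

The result has two applications in learning theory. First, it gives the asymptotic critical values of the likelihood ratio test against a wide network, and the threshold for the penalty in model selection. Second, it allows a sharp comparison of learning methods. At the true function zero, the error of maximum likelihood is about $\sqrt p$ times the Bayes error. To leading order it equals the error $p/(2n)$ of a network whose input weights are not trained at all [19]. We also find the temperature at which Bayesian behavior turns into maximum likelihood behavior. Here the numbers in the list of poles in [2] other than the maximum one become relevant.

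Biases, several inputs and unbounded input weights are not treated.

## 2 Degrees of freedom of a three layered neural network

Fix $B>0$ and a probability density $q$ on $[-1,1]$ which lies between two positive constants. For $w=(a_1,\dots,a_p,b_1,\dots,b_p)$ put
$$f(x,w)=\sum_{m=1}^p a_m\tanh(b_mx),\qquad \mathcal F_p=\{f(\cdot,w):\ a_m\in\mathbb R,\ |b_m|\le B\}.$$
The data are $y_i=f_0(x_i)+z_i$, $1\le i\le n$, where $x_i\sim q$ and $z_i\sim N(0,1)$ are all independent. Write $\|f\|_q^2=\int f^2q\,dx$. The Kullback function is $K(w)=\frac12\|f(\cdot,w)-f_0\|_q^2$, and twice the log likelihood ratio is
$$T_{n,p}=\sum_i(y_i-f_0(x_i))^2-\inf_{f\in\mathcal F_p}\sum_i(y_i-f(x_i))^2 .$$
Where a compact parameter set is needed, we use $W=[-A,A]^p\times[-B,B]^p$ with any $A>0$.

Let $\mathcal M$ be the space of probability measures on $[0,B]$ with the weak topology. With $\beta=2b/\pi$, define for $\nu\in\mathcal M$
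$$\rho_\nu(x)=\frac{2}{\pi\sqrt{1-x^2}}\int\frac{\sqrt{1+\beta^2}}{1+\beta^2x^2}\,\nu(db),\qquad 0<x<1 .$$

**Main Theorem**

*There is a continuous centered Gaussian process $Y$ on $\mathcal M$, of unit variance and depending only on $B$ and $q$, with the following properties. Put $Z=\max_\nu Y(\nu)$ and $\kappa=\sqrt2\,\mathbb EZ$. Then $0<\kappa<\infty$, and:*

(a) *Let $0<\vartheta<1/2$ and $n,p\to\infty$ with $p\le n^\vartheta$. Let $f_0\in\mathcal F_r$ with $r=o(\sqrt p)$. Then*
$$\frac{T_{n,p}-p}{\sqrt{2p}}\to Z\ \text{ in law},\qquad \mathbb ET_{n,p}=p+\kappa\sqrt p+o(\sqrt p).$$

(b) *If $B\le5$, then for every $q$*
$$\mathbb E[Y(\nu)Y(\nu')]=\int_0^1\min\{\rho_\nu(x),\rho_{\nu'}(x)\}\,dx .$$
*That is, $Y(\nu)$ is the integral of planar white noise over the region under the graph of $\rho_\nu$.*

(c) *Let $\hat w$ be a maximum likelihood estimator in $W$. If $f_0=0$, then*
$$\lim_{n\to\infty}2n\,\mathbb EK(\hat w)=p+\kappa\sqrt p+o(\sqrt p)\qquad(p\to\infty).$$
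*If $f_0$ has $r\le p$ units with $0<|a_m|<A$ and $0<b_1<\dots<b_r<B$, then*
$$\limsup_{n\to\infty}\big|2n\,\mathbb EK(\hat w)-(p+r)\big|\le Cp^{3/4},$$
*where $C$ depends only on $B$ and $q$.*

(d) *Let $f_0=0$. For each $p$, let $\psi$ be a bounded prior density on $W$ which is bounded away from zero near $w=0$. Fix $\gamma>0$, $\gamma\neq1/2$, and draw $w$ from the density proportional to*
$$\psi(w)\exp\Big(-\frac{\gamma\log n}{2}\sum_i(y_i-f(x_i,w))^2\Big).$$
*Then for every $\eta>0$*
$$\lim_{p\to\infty}\limsup_{n\to\infty}\Pr\Big(\Big|\frac{2nK(w)}{J_*}-1\Big|>\eta\Big)=0,\qquad J_*=\begin{cases}\sqrt{p/(1-2\gamma)}&(\gamma<1/2),\\ p&(\gamma>1/2).\end{cases}$$

For $B>5$ the covariance of $Y$ is the limit in Lemma 2.4, for which we give no closed form.

In Parts 1–3, the positive constants $c,C$ depend only on $B,q,\vartheta$. The letter $b$ denotes a sequence $0<b_1<\dots<b_p\le B$, and $\nu_b=p^{-1}\sum_m\delta_{b_m}$. Put
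$$E_b=\operatorname{span}\{\tanh(b_mx)\},\qquad R_b=\operatorname{span}\Big\{\frac{x}{1+\beta_m^2x^2}\Big\}=\frac{\operatorname{span}\{x,x^3,\dots,x^{2p-1}\}}{D_b(x)},$$
where $D_b(x)=\prod_m(1+\beta_m^2x^2)$. Then $\mathcal F_p=\bigcup_bE_b$.

Let $\|\cdot\|$ be the norm of $L^2(0,1)$, and $P[E]$ the orthogonal projection of this space onto a subspace $E$. For odd $f$ we have $\|f\|_q=\|\sqrt{\tilde q}f\|$, where $\tilde q(x)=q(x)+q(-x)$. We also use $\|g\|_*=\sup_{0<x\le1}|g(x)/x|$. For operators, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace norm and the Hilbert–Schmidt norm.

Let $E,E'$ be $p$-dimensional subspaces of a Hilbert space, with projections $P,P'$. The sines of their principal angles are
$$s_i=\max_{F\subset E,\ \dim F=i}\ \min_{0\ne f\in F}\frac{\operatorname{dist}(f,E')}{\|f\|}.$$
They satisfy $\|P-P'\|_1=2\sum s_i$ and $\|P-P'\|_2^2=2\sum s_i^2=2p-2\operatorname{tr}PP'$. The max–min formula shows the following.

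(A) *If the norm on $E+E'$ is replaced by a Hilbert norm whose ratio to it lies in $[1/L,L]$, then each $s_i$ changes by a factor in $[L^{-2},L^2]$.*

### Proof of Main Theorem : Part 1

We first replace $E_b$ by $R_b$, using classical formulas for rational functions with prescribed poles (see [16]). Put
$$x=\sin\theta,\qquad \alpha=\frac{\sqrt{1+\beta^2}-1}{\sqrt{1+\beta^2}+1},\qquad \Theta(\theta)=\prod_m\frac{e^{2i\theta}-\alpha_m}{1-\alpha_me^{2i\theta}}=e^{2i\Phi(\theta)},\quad\Phi(0)=0 .$$
Then $1+\beta^2x^2=|1-\alpha e^{2i\theta}|^2/(1-\alpha)^2$, and
$$\Phi'(\theta)=\sum_m\varphi_{\beta_m}(\theta),\qquad\varphi_\beta(\theta)=\frac{\sqrt{1+\beta^2}}{1+\beta^2\sin^2\theta}.$$
Since $\int_0^{\pi/2}\varphi_\beta\,d\theta=\pi/2$, each $\rho_\nu$ is a probability density.

The functions $e^{ij\theta}$, $j$ odd, form an orthogonal basis of $L^2(-\pi/2,\pi/2)$. Let $H_\pm$ be the closed spans of those with $\pm j>0$, and $Q_\pm$ their projections. The space $\bar\Theta H_+\cap\Theta H_-$ has dimension $2p$. Since $\Theta/D_b$ is a constant multiple of $e^{2ip\theta}\prod_m(1-\alpha_me^{2i\theta})^{-2}$, this space is spanned by $e^{ij\theta}/D_b$, with $j$ odd and $|j|<2p$. Its real odd elements therefore form $R_b$. Its projection is
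$$Q=I-\Theta Q_+\bar\Theta-\bar\Theta Q_-\Theta,\qquad\text{with kernel}\quad Q(\theta,\theta')=\frac{\sin2(\Phi(\theta)-\Phi(\theta'))}{\pi\sin(\theta-\theta')}. \tag{2}$$
It preserves real odd functions, and $Q(\theta,\theta)\le Cp$.

For complex $x=\sin\theta$ put
$$G_\beta(x)=\Big|\log\Big|\frac{e^{2i\theta}-\alpha}{1-\alpha e^{2i\theta}}\Big|\Big| .$$
This function vanishes exactly on $[-1,1]$. Uniformly for real $\theta$ and $\beta\le2B/\pi$,
$$G_\beta(\sin(\theta+i\sigma))=2|\sigma|\varphi_\beta(\theta)+O(\sigma^2)\qquad(\sigma\to0). \tag{3}$$
For $g\in R_b$, the function $\Theta g$ is holomorphic in $e^{i\theta}$ on the closed unit disc. With $\|g\|_\infty=\max_{[-1,1]}|g|$, the maximum principle gives
$$|g(x)|\le\|g\|_\infty\exp\sum_mG_{\beta_m}(x). \tag{4}$$

For odd $k\ge1$ put $U_kg(x)=k^{-1}g(x/k)$. Then $U_kU_l=U_{kl}$. The norm of $U_k$ is $k^{-2}$ for $\|\cdot\|_*$, and $k^{-1/2}$ for $\|\cdot\|$.

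**Lemma 2.1** *There is $k_0\ge3$, depending only on $B$ and equal to $3$ if $B\le5$, such that every $g\in R_b$ satisfies*
$$\|g\|_*\le Cp^2\|g\|,\qquad\|U_kg-QU_kg\|_*\le Ck^{-2}e^{-cp}\|g\|_*\quad(k\ge k_0).$$

**Proof** By (2), $\|g\|_\infty^2\le Cp\int_0^{\pi/2}g^2d\theta$. The interval of length $1/(2Cp)$ ending at $\pi/2$ carries at most half of this integral, and $\cos\theta\ge c/p$ on the rest. Hence $\|g\|_\infty\le Cp\|g\|$. By (3) and (4), $|g|\le C\|g\|_\infty$ on the disc $|x|\le c/p$. The Schwarz lemma gives $\|g\|_*\le Cp\|g\|_\infty$, and the first inequality follows.

Fix $\sigma>0$ so small that the filled ellipse $\mathcal E=\{\sin\theta:|\operatorname{Im}\theta|\le\sigma\}$ contains none of the points $\pm i/\beta$, $\beta\le2B/\pi$. It suffices to prove
$$|\Theta\,U_kg|\le Ck^{-2}e^{-cp}\|g\|_\infty\qquad\text{on }\operatorname{Im}\theta=\sigma. \tag{5}$$
Indeed, moving the contour to this line bounds the Fourier coefficient of $\Theta U_kg$ with index $-j<0$ by $e^{-j\sigma}$ times the right side of (5). By (2),
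$$U_kg-QU_kg=2\operatorname{Re}\big(\bar\Theta Q_-(\Theta U_kg)\big).$$
This function is odd, and its derivative in $\theta$ is at most $Cpk^{-2}e^{-cp}\|g\|_\infty$. This gives the second inequality with a smaller $c$.

Choose $c$ with $G_\beta\ge2c$ on $\partial\mathcal E$, and a disc about $0$ on which $G_\beta\le c$, both for all $\beta\le 2B/\pi$. For large $k$ the set $\mathcal E/k$ lies in this disc. Then (4) and the Schwarz lemma give $|g(x/k)|\le Ck^{-1}e^{cp}\|g\|_\infty$ on $\mathcal E$. As $|\Theta|\le e^{-2cp}$ on the line, (5) holds for all large $k$.

Now let $B\le5$. By (4), the remaining $k\ge3$ also satisfy (5) if $G_\beta(sx)\le G_\beta(x)-c$ for $x\in\partial\mathcal E$ and $0\le s\le1/3$. Apply (3) at $\theta$ and at $\arcsin(s\sin\theta)$. By compactness, the required inequality holds for a small enough $\sigma$ provided that
$$\frac{s\sqrt{1-u}}{\sqrt{1-s^2u}\,(1+ts^2u)}<\frac1{1+tu}\qquad(u=\sin^2\theta,\ \ t=\beta^2\le11).$$
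We have
$$(1-s^2u)(1+ts^2u)^2-s^2(1-u)(1+tu)^2=(1-s^2)\big\{1-s^2t(t-2)u^2+s^2(1+s^2)t^2u^3\big\}.$$
For $t\le2$ the expression in braces is at least $1$. For $2<t\le11$ its minimum over $u\ge0$ is
$$1-\frac{4s^2(t-2)^3}{27(1+s^2)^2t}\ \ge\ 1-\frac{(t-2)^3}{75t}\ \ge\ 1-\frac{729}{825}>0 .\qquad\square$$

The partial fraction expansion of tanh reads
$$\tanh(b_mx)=\frac{8b_m}{\pi^2}\,U\Big(\frac{x}{1+\beta_m^2x^2}\Big),\qquad U=\sum_{k\text{ odd}}U_k .$$
So $E_b=UR_b$. The series converges absolutely for $\|\cdot\|_*$, but not for $\|\cdot\|$. We treat it as a Dirichlet series, as is usual for systems of dilated functions [10].

Let $c_k=1/j$ if $k$ is the $j$-th power of an odd prime, and $c_k=0$ otherwise. The Euler product gives
$$U=U'U'',\qquad U'=\exp\sum_{k<k_0}c_kU_k,\qquad U''=\exp\sum_{k\ge k_0}c_kU_k=I+\sum_{k\ge k_0}u_kU_k .$$
Here $0\le u_k\le1$, because both factors have nonnegative coefficients. Both factors are invertible for $\|\cdot\|_*$. The first is the exponential of a finite sum, so
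$$M=\sqrt{\tilde q}\;U'$$
is bounded and invertible on $L^2(0,1)$. If $B\le5$, then $M=\sqrt{\tilde q}$.

**Lemma 2.2** (i) $\|P[\sqrt{\tilde q}E_b]-P[MR_b]\|_1\le Ce^{-cp}$.

(ii) *Every $f\in\mathcal F_p$ satisfies $|f|\le e^{Cp}\|f\|$ on $\mathcal E$. Hence its coefficients in the orthonormal Legendre basis $\{L_j\}$ satisfy $|f_j|\le C\min\{1,e^{Cp-\sigma j}\}\|f\|$.*

**Proof** We may assume that $p$ is large, since (i) is trivial for bounded $p$ and the sets $\mathcal F_p$ increase. Let $g\in R_b$. By Lemma 2.1,
$$U''g=\tilde g+e,\qquad\tilde g\in R_b,\qquad\|e\|\le\|e\|_*\le Ce^{-cp}\|g\|_* .$$
Since $\|g\|_*\le C\|U''g\|_*$, we get $\|g\|_*\le C\|\tilde g\|_*\le Cp^2\|\tilde g\|$, and then $\|g\|_*\le Cp^2\|U''g\|$. So all the sines between $U''R_b$ and $R_b$ are at most $Cp^2e^{-cp}$. Now $MU''R_b=\sqrt{\tilde q}E_b$, and (A) gives (i).

For $f=Ug$ we have also obtained $\|g\|_\infty\le Cp^2\|f\|$. By (4) and the maximum principle, $|g(x)/x|\le e^{Cp}\|g\|_\infty$ on $\mathcal E$. Summing the $U_kg$ gives the bound on $f$. The bound on $f_j$ follows from Bernstein's theorem on polynomial approximation of functions holomorphic in an ellipse. $\square$

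### Proof of Main Theorem : Part 2

We next study how $R_b$ moves with $b$. The metric
$$d(\nu,\nu')=\sum_{j\ge1}\Big|\int\alpha^j\,d(\nu-\nu')\Big|$$
induces the weak topology of $\mathcal M$. Since $\alpha$ is bounded away from $1$, only $C\log(2/\epsilon)$ moments matter at accuracy $\epsilon$. Hence, for $0<\epsilon\le1$,
$$\text{every subset of }\mathcal M\text{ has an }\epsilon\text{-net with at most }\exp(C\log^2(2/\epsilon))\text{ points.} \tag{6}$$
This bound does not involve $p$.

The next lemma uses the low rank property behind the three-term recurrence. The same property yields concentration in orthogonal polynomial ensembles [4].

**Lemma 2.3** $\|P[R_b]-P[R_{b'}]\|_1\le4p\,d(\nu_b,\nu_{b'})$.

**Proof** Expanding $\log|1-\alpha e^{2i\theta}|^2$, we get $R_{b'}=e^vR_b$, where
$$v=\sum_{j\ge1}\frac{2p}{j}\Big(\int\alpha^j\,d(\nu_{b'}-\nu_b)\Big)\cos2j\theta .$$
The projection $P=P[e^{tv}R_b]$ satisfies $dP/dt=(I-P)vP+Pv(I-P)$. The function $\cos2j\theta$ is a polynomial of degree $j$ in $x^2$. Multiplication by it maps a subspace of $e^{tv}R_b$ of codimension at most $j$ into $e^{tv}R_b$. So $(I-P)\cos(2j\theta)P$ has rank at most $j$ and norm at most $1$. Therefore $\|dP/dt\|_1\le4p\,d(\nu_b,\nu_{b'})$. $\square$

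**Lemma 2.4** *Let $p\to\infty$, $\nu_b\to\nu$ and $\nu_{b'}\to\nu'$. Then*
$$\Gamma(\nu,\nu')=\lim p^{-1}\operatorname{tr}P[MR_b]P[MR_{b'}]$$
*exists. With $\Gamma_0=\int_0^1\min\{\rho_\nu,\rho_{\nu'}\}dx$, we have $c(1-\Gamma_0)\le1-\Gamma\le Cd(\nu,\nu')$. If $B\le5$, then $\Gamma=\Gamma_0$.*

**Proof** *Step 1.* Put $\Pi_b=P[(1-x^2)^{-1/4}R_b]$. By (2), its kernel is
$$\Pi_b(\sin\theta,\sin\theta')=\frac{Q(\theta,\theta')-Q(\theta,-\theta')}{\sqrt{\cos\theta\cos\theta'}} .$$
Extend it by zero outside $(0,1)^2$. For $0<x<1$ and $u\ne0$,
$$p^{-1}\Pi_b(x,x+u/p)\ \to\ \frac{\sin(\pi\rho_\nu(x)u)}{\pi u}. \tag{7}$$
Both sides have norm $1$ in $L^2(dx\,du)$, so (7) also holds in $L^2$. Plancherel's theorem in $u$ gives $p^{-1}\operatorname{tr}\Pi_b\Pi_{b'}\to\Gamma_0$.

*Step 2.* Let $h$ be bounded and positive almost everywhere. We claim that
$$\|P[h(1-x^2)^{-1/4}R_b]-\Pi_b\|_2^2=o(p). \tag{8}$$
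We have $\Pi_b(x,x)\,dx\le Cp\,d\theta$, so $\|h'\Pi_b\|_2^2\le Cp\int h'^2d\theta$ for every function $h'$. For a fixed polynomial $h'$ in $x^2$, the operator $(I-\Pi_b)h'\Pi_b$ has bounded rank and norm. Approximating $h$ by such polynomials gives $\|(I-\Pi_b)h\Pi_b\|_2^2=o(p)$.

Choose an orthonormal basis $\{e_i\}$ of the range of $\Pi_b$ such that the $he_i$ are orthogonal. The left side of (8) equals
$$2\sum_i\|(I-\Pi_b)he_i\|^2/\|he_i\|^2 .$$
The terms with $\|he_i\|\ge\delta$ contribute $o(p)$. If $\|he_i\|<\delta$, then $\int_{h<2\delta}e_i^2\,dx\ge3/4$, so there are at most $Cp\int_{h<2\delta}d\theta$ such terms. Letting $\delta\to0$ proves (8).

Take $h=\sqrt{\tilde q}(1-x^2)^{1/4}$ in (8). This gives $\Gamma=\Gamma_0$ for $B\le5$. Take $h=(1-x^2)^{1/4}$. This gives $p^{-1}\operatorname{tr}P[R_b]P[R_{b'}]\to\Gamma_0$ for every $B$. By (A) and Lemma 2.3, the two inequalities follow once $\Gamma$ is known to exist.

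*Step 3.* Give sequences $(N_p)$ of operators on $L^2(0,\infty)$ the seminorm $\limsup p^{-1/2}\|N_p\|_2$. Call a sequence *elementary* if its kernels are
$$p\,k(x,p(y-sx)),\qquad s>0,\quad k\in C_c((0,\infty)\times\mathbb R).$$
Such sequences are bounded in operator norm by Schur's test. Let $\mathcal A$ be the closure of their span. It has three properties.

- For two members of $\mathcal A$, $p^{-1}\operatorname{tr}N_pN_p'^*$ converges. For elementary members and large $p$, it equals $\iint kk'$ if $s=s'$, and $0$ otherwise.
- $\mathcal A$ is stable under left and right multiplication by dilations and by bounded functions. For dilations this is a substitution. For continuous functions it follows from uniform continuity on compact sets, and for bounded functions from approximation in $L^2_{\rm loc}$. Hence $\mathcal A$ is stable under multiplication by $M$ and $M^*$, extended by zero.
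- If two members are bounded in operator norm, their product is a member. By approximating one factor after the other, it suffices to treat elementary factors. Their product has kernel $p\int k(x,u)k'(sx+u/p,v-s'u)\,du$ with $v=p(y-ss'x)$. Dropping $u/p$ changes it by a sequence of seminorm zero.

By (7) and (8), the sequence $P=P[R_b]$ belongs to $\mathcal A$. With $t=\|M\|_{\rm op}^{-2}$,
$$P[MR_b]=t\sum_{j\ge0}MP(P-tPM^*MP)^jPM^* .$$
The $j$-th term has rank at most $p$ and norm at most $C(1-c)^j$. So $P[MR_b]$ belongs to $\mathcal A$, and the limit exists. Interlacing two choices of sequences shows that it depends only on $\nu$ and $\nu'$. $\square$

Define $Y$ to be the centered Gaussian process with covariance $\Gamma$. By Lemma 2.4, (6) and Dudley's entropy theorem, $Y$ has a continuous version and $\mathbb EZ<\infty$. Since $\rho_{\delta_0}\ne\rho_{\delta_B}$, we have $\Gamma(\delta_0,\delta_B)<1$, and hence $\mathbb EZ>0$. Statement (b) is contained in Lemma 2.4.

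### Proof of Main Theorem : Part 3

We prove (a). Put $\|f\|_n^2=n^{-1}\sum_if(x_i)^2$ and $\xi_n(f)=n^{-1/2}\sum_iz_if(x_i)$. Let $P_b$ be the projection of $\mathbb R^n$ onto $\{(f(x_i))_i:f\in E_b\}$. For $f_0=0$, the statistic $T_{n,p}$ equals
$$V_p=\sup_b|P_bz|^2=\sup_{f\in\mathcal F_p,\ \|f\|_n>0}\xi_n(f)^2/\|f\|_n^2 .$$
For $f_0\in\mathcal F_r$ with $r\le p$, we have $\mathcal F_{p-r}\subset\mathcal F_p-f_0\subset\mathcal F_{p+r}$. Hence
$$V_{p-r}\le T_{n,p}\le V_{p+r}. \tag{9}$$
After slightly increasing $\vartheta$, it suffices to prove (a) for $V_p$.

**Lemma 2.5** *There are $\eta_n\to0$ such that, outside an event of probability $O(n^{-3})$,*
$$(1-\eta_n)\|f\|_q\le\|f\|_n\le(1+\eta_n)\|f\|_q\qquad\text{for all }f\in\mathcal F_{2p},\ p\le n^\vartheta .$$

**Proof** Take $p=\lfloor n^\vartheta\rfloor$. By Lemma 2.2 (ii), $f$ is uniformly within $Ce^{-p}\|f\|_q$ of a polynomial of degree less than $m=\lceil Cp\rceil$. Such polynomials satisfy $\|h\|_\infty^2\le L\|h\|_q^2$ with $L=Cm^2$.

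We apply the matrix Chernoff inequality [15] as in [5]. For $0<\eta<1$, it gives $|\|h\|_n^2-\|h\|_q^2|\le\eta\|h\|_q^2$ for all these $h$, except with probability $2m\exp(-n\eta^2/(3L))$. Take $\eta=n^{\vartheta-1/2}\log n$. $\square$

Call the inputs *good* if these inequalities hold. Let $n$ be large and condition on good inputs. Then $P_b$ has rank $p$. By (A) and Lemmas 2.2–2.4,
$$\|P_b-P_{b'}\|_1\le Cp\,d(\nu_b,\nu_{b'})+Ce^{-cp}, \tag{10}$$
and $p^{-1}\operatorname{tr}P_bP_{b'}\to\Gamma(\nu,\nu')$ in the situation of Lemma 2.4. Put $Y_b=(|P_bz|^2-p)/\sqrt{2p}$.

**Lemma 2.6** *For good inputs and $0<\delta\le1$,*
$$\Big\|\sup_{d(\nu_b,\nu_{b'})\le\delta}|Y_b-Y_{b'}|\Big\|_{L^2(z)}\le C\sqrt\delta\log(2/\delta)+Cp^{-1/2}\log^3(2p).$$

**Proof** We start with a crude bound. The variable $\xi_n(L_j)$ is Gaussian with variance at most $j+1$. Expanding in the $L_j$ and using Lemma 2.2 (ii), we get $\|\sqrt{V_{2p}}\|_{L^4}\le Cp^{3/2}$.

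If $d(\nu_b,\nu_{b'})\le p^{-4}$, then $\|P_b-P_{b'}\|_{\rm op}\le Cp^{-3}$ by (10). Since $E_b+E_{b'}\subset\mathcal F_{2p}$, this gives $|Y_b-Y_{b'}|\le Cp^{-7/2}V_{2p}$. The right side has $L^2$ norm at most $Cp^{-1/2}$.

For larger distances we use the Hanson–Wright inequality [12]: a symmetric matrix $N$ with trace zero satisfies
$$\Pr\big(|z^\top Nz|>C\|N\|_2\sqrt t+C\|N\|_{\rm op}\,t\big)\le2e^{-t}.$$
For each $j$ choose a $2^{-j}$-net of $\{\nu_b\}$ as in (6). Suppose $2^{-j}\ge p^{-4}/2$, and consider pairs from the nets of levels $j$ and $j+1$ at distance at most $4\cdot2^{-j}$. By (10), $N=P_b-P_{b'}$ satisfies $\|N\|_{\rm op}\le1$ and $\|N\|_2^2\le\|N\|_1\le Cp2^{-j}$. By a union bound, the maximum of $|Y_b-Y_{b'}|$ over these pairs has $L^2$ norm at most
$$C\big(2^{-j/2}(j+1)+p^{-1/2}(j+1)^2\big).$$
Chain from the scale $\delta$ down to the scale $p^{-4}$ and sum these bounds. $\square$

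Each $Y_b$ has mean $0$ and variance $1$. So Lemma 2.6 with $\delta=1$, together with (6), bounds $\sup_b|Y_b|$ in $L^2$. For inputs which are not good we use $V_p\le|z|^2$. Thus, for large $n$,
$$\mathbb E(V_p-p)^2\le Cp\qquad(1\le p\le n^\vartheta). \tag{11}$$

Take a finite $\delta$-net $\nu_1,\dots,\nu_m$ of $\mathcal M$, and sequences $b^i$ with $\nu_{b^i}\to\nu_i$. A linear combination $\sum t_iY_{b^i}$ is a centered Gaussian quadratic form. Its eigenvalues are $O(p^{-1/2})$, and its variance tends to $\sum t_it_j\Gamma(\nu_i,\nu_j)$. By Lindeberg's theorem, $(Y_{b^i})_i\to(Y(\nu_i))_i$ in law.

Let $\delta\to0$, and use Lemma 2.6 and the continuity of $Y$. We obtain $\sup_bY_b\to Z$ in law along every sequence of good inputs. Hence $(V_p-p)/\sqrt{2p}\to Z$ in law. By (11) the means converge as well. So (a) follows.

Apply Chebyshev's inequality to (11) along a geometric sequence of values $J$, and use the monotonicity of $V_J$. This gives, for each $\eta>0$,
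$$\Pr\Big(\max_{J_0\le J\le n^\vartheta}|V_J/J-1|>\eta\Big)\le C_\eta/J_0 . \tag{12}$$

**Remark** Let $f_0=0$, and select the number of units by maximizing $T_{n,p}-tp$ over $1\le p\le n^\vartheta$. By (12), the selected number is bounded in probability if $t>1$, and its ratio to $n^\vartheta$ tends to $1$ in probability if $t<1$. Counting parameters would put the threshold at $t=2$.

### Proof of Main Theorem : Part 4

We prove (c). Fix $p$, take $\vartheta=1/4$, and let $n\to\infty$. Let $T^W$ be twice the log likelihood ratio over $W$, and put $t=\sqrt n\,\|f(\cdot,\hat w)-f_0\|_n$. Since $T^W\le2t\sqrt{V_{p+r}}-t^2$, we have
$$\big(t-\sqrt{V_{p+r}}\big)^2\le V_{p+r}-T^W. \tag{13}$$
In particular $\mathbb Et^2$ is bounded in $n$. The functions $f(\cdot,w)$, $w\in W$, are uniformly bounded. So Lemma 2.5 gives $2n\,\mathbb EK(\hat w)=\mathbb Et^2+o(1)$.

Let $f_0=0$, and put $\mathcal S=\{f\in\mathcal F_p:\|f\|_q=1\}$. By Lemma 2.2 (ii), the Legendre coefficients decay geometrically, uniformly on $\mathcal S$. So $\mathcal S$ is totally bounded. By the central limit theorem, $\xi_n$ converges in law, uniformly on $\mathcal S$, to a Gaussian field with uniformly continuous paths. Hence $V_p$ converges in law, and by (11) the limit of $\mathbb EV_p$ exists.

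For each $f\in\mathcal S$, the best fitting multiple of $f$ has a coefficient of order $n^{-1/2}$ in probability. Its parameter therefore lies in $W$ with probability tending to $1$. Using finite nets of $\mathcal S$, we get $V_p-T^W\to0$ in probability, and in mean by (11). Now (13) gives
$$\lim_n2n\,\mathbb EK(\hat w)=\lim_n\mathbb EV_p .$$
Apply (a) with $n$ sufficiently large for each $p$. This gives the first formula in (c).

For the second formula, freeze the input weights of the $p-r$ redundant units at distinct new values in $(0,B)$. The resulting submodel has $p+r$ parameters. Its Fisher matrix at the true parameter is nonsingular, since $U^{-1}$ turns the derivatives into linearly independent partial fractions. Wilks' theorem and Fatou's lemma give $\liminf\mathbb ET^W\ge p+r$.

By (11), $\mathbb EV_{p+r}=p+r+O(\sqrt p)$. So the right side of (13) has mean $O(\sqrt p)$ for large $n$. The triangle inequality in $L^2$ gives $\mathbb Et^2=p+r+O(p^{3/4})$. So (c) follows.

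### Proof of Main Theorem : Part 5

We prove (d). Set
$$\Lambda_J=\frac{p+J^2-J}{4J-2}\qquad(1\le J\le p).$$
The numbers $-\Lambda_J$ appear in the list of poles in [2], and $\lambda=\Lambda_{i_0+1}$ for $p\ge2$. The next lemma shows that $\Lambda_J$ is the prior cost of fitting $J$ coefficients. Put $\epsilon=n^{-1/2}$ and $h_w=f(\cdot,w)/\epsilon$. Constants in the lemma may depend on $p,A,R,\delta$ and $\Lambda$.

**Lemma 2.7** *Let $R,\delta>0$ and $1\le J\le p$, and let $n$ be large.*

(i) *If $h$ is an odd polynomial of degree less than $2J$ with $\|h\|_q\le R$, then the prior probability of $\|h_w-h\|_\infty\le\delta$ is at least $cn^{-\Lambda_J}$.*

(ii) *If $J^2>p$ and $\Lambda<\Lambda_J$, then the set of $w\in W$ with $\|h_w\|_q\le R$ and $\operatorname{dist}_q(h_w,\mathcal F_{J-1})\ge\delta$ has volume $O(n^{-\Lambda})$.*

**Proof** The Taylor coefficient of $x^{2j-1}$ in $f(x,w)$ is a nonzero constant times $\mu_j=\sum_ma_mb_m^{2j-1}$.

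(i) We use the scaling of [17]. Put $\tau=L\epsilon^{1/(2J-1)}$ with a large constant $L$. Take $b_m/\tau\in[m,m+\frac12]$ for all $m$, and $|a_m|\le1/L$ for $m>J$. Require the first $J$ odd Taylor coefficients of $h_w$ to lie within $\delta/(2J)$ of those of $h$.

These conditions form a linear system for $a_1,\dots,a_J$. After scaling, its matrix $((b_m/\tau)^{2j-1})$ is uniformly invertible. The solutions are $O(1/L)$, and they fill a volume at least $c\epsilon^J\tau^{-J^2}$. The remaining Taylor terms of $h_w$ are $O(\tau^{2J+1}/\epsilon)=o(1)$. So the prior probability is at least $c\epsilon^J\tau^{p-J^2}\ge c\,n^{-\Lambda_J}$.

(ii) We may assume that the $b_m^2$ are distinct and nonzero. Choose a set $I$ of $J$ indices which maximizes
$$\Delta=\prod_{m\in I}|b_m|\prod_{l<m\text{ in }I}|b_m^2-b_l^2| .$$
For $m\in I$ put $\omega_m=|b_m|\prod_{l\in I\setminus\{m\}}|b_m^2-b_l^2|$. Let $\omega=\omega_{m_0}$ be the least of these. By maximality, the monic polynomial $N(t)=t\prod_{l\in I\setminus\{m_0\}}(t^2-b_l^2)$ satisfies $|N(b_m)|\le\omega$ for every $m\le p$.

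Interpolate $u\mapsto\tanh(\sqrt u\,x)/\sqrt u$ at the $J-1$ points $b_l^2$, $l\in I\setminus\{m_0\}$, as in the expansion used in [2]. The remainder formula gives $\operatorname{dist}_q(f(\cdot,w),\mathcal F_{J-1})\le C\omega$. Hence $\omega\ge c\epsilon$.

Fix $I$ and $b_I$. Each other $b_m$ lies within $\omega^{1/(2J-1)}$ of a root of $N$. By Lemma 2.2 (ii), $\mu_1,\dots,\mu_J$ are $O(\epsilon)$. Given the other coordinates, this confines $a_I$ to a volume $C\epsilon^J/\Delta$.

Take $\chi>(J-1)/(2J-1)$, and put $\varrho=J\chi-(p-J)/(2J-1)$. Then $\varrho>0$, and
$$\omega^{(p-J)/(2J-1)}=\omega^{-\varrho}\omega^{J\chi}\le C\epsilon^{-\varrho}\prod_{m\in I}\omega_m^\chi .$$
With $u_m=b_m^2/B^2$, the volume is therefore at most
$$C\epsilon^{J-\varrho}\int_{[0,1]^J}\prod_mu_m^{\chi/2-1}\prod_{l<m}|u_m-u_l|^{2\chi-1}\,du .$$
Selberg's integral [14] of $\prod u_m^{s-1}\prod|u_m-u_l|^{2t}$ converges if $s>0$ and $t>-\min\{1/J,\,s/(J-1)\}$. Here $s=\chi/2$ and $t=\chi-\frac12>-1/(4J-2)$, so the condition holds. Finally, $J-\varrho\to2\Lambda_J$ as $\chi$ decreases to $(J-1)/(2J-1)$. $\square$

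The density of $w$ in (d) is proportional to $n^{\gamma\ell(h_w)/2}\psi(w)$, where $\ell(h)=2\xi_n(h)-\|h\|_n^2$. Fix $0<\eta<1$. Choose $\eta_1>0$ small in terms of $\eta$ and $\gamma$, then $p$ large, then $\delta$ small, and let $n\to\infty$.

Put $j_*=\lceil J_*\rceil\le p$. Let $h_*$ maximize $\ell$ over the odd polynomials of degree less than $2j_*$. Then $\ell(h_*)=\|h_*\|_n^2$ has the law $\chi^2_{j_*}$. We work on the event that the inputs are good and
$$\ell(h_*)\ge(1-\eta_1)j_*,\qquad V_J\le(1+\eta_1)J\quad(i_0<J\le2p).$$
By (12), its probability tends to $1$ as $n\to\infty$ and then $p\to\infty$.

On this event $|\xi_n(h)|\le2\sqrt p\,\|h\|_n$ on the uniform closure of $\mathcal F_{2p}$. By Lemma 2.7 (i), this closure contains $h_*$ and $h_w-h_*$. So $\|h_*\|_n\le2\sqrt p$, and $\ell(h_w)\ge\ell(h_*)-1$ whenever $\|h_w-h_*\|_\infty\le\delta$. Lemma 2.7 (i) now gives
$$\int n^{\gamma\ell(h_w)/2}\psi(w)\,dw\ \ge\ c\,n^{\gamma((1-\eta_1)j_*-1)/2-\Lambda_{j_*}}. \tag{14}$$
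Where $\|h_w\|_n\ge8\sqrt p$, we have $\ell\le-32p$. By (14), the posterior mass of this region tends to zero.

For the remaining $w$, let $J(w)$ be the least $J>i_0$ with $\operatorname{dist}_q(h_w,\mathcal F_J)<\delta$. The set where $J(w)=J$ has volume at most $n^{-\Lambda_J+o(1)}$. This follows from Lemma 2.7 (ii) for $J>i_0+1$, and from (1) for $J=i_0+1$. On this set,
$$\ell(h_w)\le(1+\eta_1)J-s(w)+1,\qquad s(w)=\big(\|h_w\|_n-\sqrt{(1+\eta_1)J}\big)^2 .$$
For $J\ge\sqrt p$ we have $4\Lambda_J=J+p/J+O(1)$. Put $\Psi(J)=(1-2\gamma)J+p/J$. By (14), the posterior mass of $\{J(w)=J,\ s(w)\ge s_0\}$ is $O(n^{X/4})$, where
$$X=\Psi(J_*)-\Psi(J)+2\gamma\eta_1(J+J_*)-2\gamma s_0+O(1),$$
and the term $O(1)$ does not depend on $p$. Moreover,
$$\Psi(J)-\Psi(J_*)\ \ge\ \begin{cases}(1-2\gamma)(J-J_*)^2/J&(\gamma<1/2),\\ (2\gamma-1)(p-J)&(\gamma>1/2).\end{cases}$$

If $|J/J_*-1|\ge\eta$, the right side is at least $c(\eta,\gamma)(J+J_*)$, so $X<0$ with $s_0=0$. If $|J/J_*-1|<\eta$, then $X<0$ with $s_0=\eta J_*$. Therefore the posterior concentrates where $\|h_w\|_n^2=J_*(1+O(\sqrt\eta))$.

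By Lemma 2.5, $2nK(w)=(1+o(1))\|h_w\|_n^2$. As $\eta$ is arbitrary, (d) holds. This completes the proof of Main Theorem.
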